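\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\title{A Short Proof of the Efficiency Loss of Adaptive Conformal Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive Conformal Inference (ACI) obtains long-run coverage by adjusting its quantile level online, with a learning rate $\gamma$. \citet{zaffran} determined what this costs on exchangeable scores: the average interval length converges, and its limit differs from the non-adaptive length by an explicit multiple of $\gamma$, up to $O(\gamma^{3/2})$. Their proof estimates four moments of a stationary distribution. We replace it by a one-page argument, which applies a single stationarity identity to a difference quotient of the length. Under the same assumptions, the remainder improves to $O(\gamma^2)$, which is optimal.
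\end{abstract}

\section{Introduction}

A predictive interval should be \textit{valid}, covering the response at the prescribed rate $1-\alpha$, and \textit{efficient}, that is, short. Conformal prediction \citep{vovk} provides \textit{validity} for exchangeable data. Adaptive Conformal Inference \citep[ACI,][]{gibbs} provides it in the long run for arbitrary data, by moving the quantile level after each observation. On exchangeable data these moves are unnecessary, and one may ask how much \textit{efficiency} they waste.

The main theorem of \citet[Theorem 3.1]{zaffran} answers this question to first order in the learning rate. Its proof, the only one we know of, uses six lemmas. Two show that the levels form a finite irreducible Markov chain, and four control the first four stationary moments. The levels are clipped to $[0,1]$, which creates error terms: twelve terms are bounded one by one for the third and fourth moments.

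Related chains have been studied elsewhere. \citet[Section 4.2]{gibbs} obtain the stationary mean of the miscoverage probability and bound its variance. \citet{wei} prove a central limit theorem for the stationary law of constant-step quantile estimation. \citet[Appendix I.1]{liu} bounds the cumulative excess size of fixed-step ACI from below.

Expansions in the step size are also known for smooth stochastic approximation \citep{ddb,allmeier}. In particular, \citet{allmeier} reach a quadratic remainder for a four times differentiable drift and a five times differentiable observable. This does not cover ACI, whose drift and length have corners at the levels $0$ and $1$.

We borrow two ideas from the literature on Stein's method. The first is to expand an antiderivative of the test function along a pair of variables with the same law \citep{rollin}. The second is to obtain the test function from the Poisson equation of the mean dynamics \citep{ying,gast}. In dimension one, this means dividing the observable by the drift. No theorem from these works is used.

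\textbf{Contributions.}
\begin{itemize}
\item We prove the expansion of \citet{zaffran} from one identity, with no third or fourth moment and no estimate of the probability of clipping. The remainder becomes $O(\gamma^2)$ (Section~\ref{sec:theory} and Appendix~\ref{app:main}).
\item We replace their inductive proof of irreducibility by the observation that one path of the chain is a rotation of a circle (Appendix~\ref{app:lemmas}).
\item In a separate supplement, we treat tied scores, which their statement allows but their proof does not cover (Appendix~\ref{app:ties}).
\end{itemize}

\section{Setting: ACI with perfectly estimated quantiles}
\label{sec:setting}

We follow the framework of \citet{zaffran}. Fix $\alpha\in(0,1)$ and $\gamma>0$. The scores $S_1,S_2,\dots$ are the absolute residuals of a regression model, and $Q$ is their quantile function. Let $P$ be the projection of $\mathbb R$ onto $[0,1]$.

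\textbf{The algorithm.} At level $a$, ACI outputs an interval of radius $\rho(a)$ around the prediction. Here $\rho(a)=Q(1-a)$ for $0<a<1$, while $\rho(a)=+\infty$ for $a\le0$ and $\rho(a)=0$ for $a\ge1$. The level starts at $\alpha_1=\alpha$ and evolves by
\begin{equation}
\alpha_{t+1}=\alpha_t+\gamma\big(\alpha-\one\{S_t>\rho(\alpha_t)\}\big).
\label{eq:aci}
\end{equation}
As in the original proof, the length charged at level $a$ is $L(a)=2Q(1-P(a))$. The non-adaptive length is $L_0=L(\alpha)$.

\textbf{Perfect estimation.} The use of $Q$ as the radius models an infinite calibration set: the limiting empirical distribution of the scores is assumed to have quantile function $Q$. By de Finetti's theorem, an infinite exchangeable real sequence is i.i.d.\ conditionally on its limiting empirical distribution. That limit being deterministic here, the scores are i.i.d.

\textbf{The chain of levels.} Consequently, $(\alpha_t)$ is a Markov chain. From $a$, it moves down by $\gamma(1-\alpha)$ with probability
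\[
p(a)=\P\big(S_1>\rho(a)\big),
\]
and otherwise up by $\gamma\alpha$. If the law of the scores has no atom, then $p=P$. This is the chain analysed by \citet{zaffran}. We allow atoms too, and exclude only the degenerate case $\P(S_1=0)\ge1-\alpha$, where the point prediction is already \textit{valid}.

\section{Effect of $\gamma$ on the average length}
\label{sec:theory}

\textbf{Approach.} Let $D=p-\alpha$, so that the drift of the chain is $-\gamma D$. For a test function $h$, stationarity expresses $\E[Dh]$ as $\gamma/2$ times a weighted mean of $h'$. Choosing $h=(L-L_0)/D$ gives an exact formula for the excess length, with the factor $\gamma$ already in front. It remains to expand $h'$ to first order, for which the mean and variance of $D$ suffice.

\begin{theorem}
\label{thm:main}
In the setting of Section~\ref{sec:setting}, suppose that (i) $\alpha$ is rational; (ii) $(S_t)$ is exchangeable; (iii) its quantile function $Q$ is perfectly estimated; (iv) $Q\in\mathcal C^4([0,1])$. For every $\gamma>0$, the Markov chain $(\alpha_t)$ has a stationary distribution $\pi_\gamma$ such that
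\begin{equation}
\frac1T\sum_{t=1}^T L(\alpha_t)\xrightarrow[T\to\infty]{a.s.}\E_{\pi_\gamma}[L].
\label{eq:lln}
\end{equation}
The limit satisfies
\begin{equation}
\E_{\pi_\gamma}[L]=L_0+\frac\gamma2\,\alpha(1-\alpha)\,Q''(1-\alpha)+O(\gamma^2).
\label{eq:expansion}
\end{equation}
\end{theorem}

Here and below, the constants in $O(\cdot)$ depend only on $Q$ and $\alpha$.

\textbf{Discussion of the assumptions.} Assumptions (i)--(iv) are those of \citet{zaffran}. Section~\ref{sec:setting} spells out two points on which their proof also relies, and without which the statement is false.

First, (iii) cannot be weakened to knowledge of the marginal quantile function. Suppose that all the $S_t$ equal a single uniform variable $S$ on $[0,1]$. Then $\alpha_t$ always moves towards $1-S$, so $L(\alpha_t)$ eventually stays within $2\gamma$ of $2S$. For $\gamma<1/2$, the averages in \eqref{eq:lln} have no deterministic limit.

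Second, in the excluded case $\P(S_1=0)\ge1-\alpha$, there is no stationary distribution (Appendix~\ref{app:ties-chain}).

\textbf{Discussion of the result.} Theorem~\ref{thm:main} contains the original statement, whose remainder is $O(\gamma^{3/2})$. The exponent $2$ cannot be improved. Indeed, for atomless scores $\pi_\gamma$ does not depend on $Q$, and $\E_{\pi_\gamma}[D]=0$ by \eqref{eq:moments} below. Taking $Q(u)=u^2$ in \eqref{eq:expansion} gives $\E_{\pi_\gamma}[D^2]\sim\gamma\alpha(1-\alpha)/2$ as $\gamma\to0$. For $Q(u)=4u+(u-1+\alpha)^4$, the linear term in \eqref{eq:expansion} vanishes, while the excess length is $2\E_{\pi_\gamma}[D^4]\ge2\E_{\pi_\gamma}[D^2]^2$.

\section{Conclusion}

The \textit{efficiency} loss of ACI on exchangeable scores follows from one stationarity identity, once the excess length is divided by the drift. Rationality of $\alpha$ serves only to construct $\pi_\gamma$ and prove \eqref{eq:lln}. We have not addressed auto-regressive residuals, for which \citet{zaffran} give a separate ergodic theorem and study the limiting length numerically. Finding a comparable expansion there is a natural next step.

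\appendix
\part*{Appendices}

Appendix~\ref{app:proof} proves Theorem~\ref{thm:main} for atomless scores, and by itself replaces the whole original proof. Appendix~\ref{app:ties} adds the case of ties.

\section{Proof of the result of Section~\ref{sec:theory}}
\label{app:proof}

In this appendix $p=P$. Thus $D=P-\alpha$ is $1$-Lipschitz and $|D|\le1$.

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

We use two lemmas, proved in Appendix~\ref{app:lemmas}.

\begin{lemma}[Ergodicity]
\label{lem:ergodic}
The chain $(\alpha_t)$ lives on a finite set, on which it has a unique stationary distribution $\pi_\gamma$, and \eqref{eq:lln} holds.
\end{lemma}

Consider one stationary step. Let $A\sim\pi_\gamma$ and, given $A$, let $B$ be Bernoulli with parameter $p(A)$. Then $A'=A-\gamma(B-\alpha)$ also has law $\pi_\gamma$. Set $V=(B-\alpha)^2\le1$.

\begin{lemma}[Stationarity identity]
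\label{lem:identity}
There is a random variable $Z$, with a density and with $|Z-A|\le\gamma$, such that for every bounded Lipschitz function $h$,
\begin{equation}
\E[D(A)h(A)]=\frac\gamma2\,\E[V h'(Z)].
\label{eq:identity}
\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:ergodic}, only \eqref{eq:expansion} remains. Taking $h=1$ and $h=D$ in \eqref{eq:identity} gives
\begin{equation}
\E[D(A)]=0,\qquad \E[D(A)^2]=O(\gamma).
\label{eq:moments}
\end{equation}
Since $\E[V\mid A]=\alpha(1-\alpha)+(1-2\alpha)D(A)$, it follows that
\begin{equation}
\E[V]=\alpha(1-\alpha),\qquad \E[VD(A)]=O(\gamma).
\label{eq:weights}
\end{equation}

Now write $L-L_0=Dh$, where
\[
h(a)=g(P(a)-\alpha),\qquad g(u)=-2\int_0^1Q'(1-\alpha-su)\,ds .
\]
The function $g$ is $\mathcal C^3$ on $[-\alpha,1-\alpha]$, with $g'(0)=Q''(1-\alpha)$. So $h$ is bounded and Lipschitz, and for $a\notin\{0,1\}$,
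\[
h'(a)=g'(0)+g''(0)D(a)+O\big(D(a)^2\big).
\]
On $(0,1)$ this is Taylor's formula for $g'$. Outside $[0,1]$ it holds because $h'=0$ and $|D|\ge\min(\alpha,1-\alpha)$. As $|D(Z)-D(A)|\le\gamma$ and $|D|\le1$, we get
\begin{equation}
h'(Z)=Q''(1-\alpha)+g''(0)D(A)+O\big(D(A)^2+\gamma\big)\quad\text{a.s.}
\label{eq:taylor}
\end{equation}
Insert this in \eqref{eq:identity}, and use \eqref{eq:moments} and \eqref{eq:weights}:
\[
\E_{\pi_\gamma}[L]-L_0=\frac\gamma2\,\E[Vh'(Z)]
=\frac\gamma2\Big(\alpha(1-\alpha)Q''(1-\alpha)+O(\gamma)\Big).\qedhere
\]
\end{proof}

\textbf{Remark: are three derivatives enough?} \citet{zaffran} ask whether a third-order expansion of $Q$ would give their result. It does. If $Q$ is only $\mathcal C^3$, then \eqref{eq:taylor} becomes $h'(Z)=Q''(1-\alpha)+O(|D(A)|+\gamma)$. By \eqref{eq:moments}, $\E|D(A)|=O(\sqrt\gamma)$, which yields their remainder $O(\gamma^{3/2})$ as $\gamma\to0$.

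\subsection{Proof of Lemmas~\ref{lem:ergodic} and~\ref{lem:identity}}
\label{app:lemmas}

We use the ergodic theorem for finite chains: if some state is accessible from every state, there is a unique stationary distribution, and time averages converge almost surely to stationary means from any starting point. (The chain almost surely enters its only closed class, where Theorems 1.7.7 and 1.10.2 of \citet{norris} apply.)

\begin{proof}[Proof of Lemma~\ref{lem:ergodic}]
Write $\alpha=r/q$ in lowest terms. Every move is a multiple of $\gamma/q$ and is shorter than $\gamma$. The chain must go up from $a\le0$ and down from $a\ge1$. It therefore stays in the finite set $\mathcal A=(\alpha+\frac\gamma q\mathbb Z)\cap(-\gamma,1+\gamma)$.

From any state, follow the path that goes up when $a<1$ and down when $a\ge1$. Each of its moves has positive probability. On crossing $1$, the path lands in
\[
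I=[\,1-\gamma(1-\alpha),\ 1+\gamma\alpha\,).
\]
On this interval of length $\gamma$, the rule is the rotation $a\mapsto a+\gamma r/q$ modulo $\gamma$, which visits all $q$ points of $\mathcal A\cap I$. These points are thus accessible from every state.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:identity}]
Let $Z=A+\Theta(A'-A)$, where $\Theta$ is independent of $(A,B)$ with density $2(1-\theta)$ on $[0,1]$. Since $A'\ne A$, the variable $Z$ has a density, so $h'(Z)$ is defined almost surely. For an antiderivative $H$ of $h$, Taylor's formula with integral remainder reads
\[
H(A')-H(A)=-\gamma(B-\alpha)h(A)+\frac{\gamma^2}2\,V\,\E[h'(Z)\mid A,B].
\]
Take expectations. The left side has mean zero, and $\E[B-\alpha\mid A]=D(A)$.
\end{proof}

\section{Extension to tied scores}
\label{app:ties}

A smooth $Q$ may be constant on some intervals, and the scores then have atoms. The function $p$ is still nondecreasing, with $p\le P$, but $D=p-\alpha$ may jump.

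\subsection{The two lemmas}
\label{app:ties-chain}

The path in the proof of Lemma~\ref{lem:ergodic} still has moves of positive probability. If $\P(S_1=0)=0$, both proofs of Appendix~\ref{app:lemmas} are unchanged.

If $0<\P(S_1=0)<1-\alpha$, the state space becomes $(\alpha+\frac\gamma q\mathbb Z)\cap(-\gamma,\infty)$. On $[1,\infty)$ the chain is a random walk with negative drift. It therefore returns infinitely often to the finitely many states below $1$, and almost surely enters the closed class containing the lattice points of $I$. By the criterion of \citet{foster}, an irreducible chain is positive recurrent if some nonnegative function has bounded increments and uniformly negative drift outside a finite set. This applies to that class with the function $a+\gamma$. The same theorems of \citet{norris}, which hold for positive recurrent chains and bounded functions, give $\pi_\gamma$ and \eqref{eq:lln}.

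Lemma~\ref{lem:identity} holds for any stationary distribution, with finite support or not. Indeed, $H(A')-H(A)$ is bounded, and it has mean zero by truncation of $H$ at $\pm n$ and dominated convergence.

This also explains the excluded case $\P(S_1=0)\ge1-\alpha$. There $D\le0$, so $\E[D(A)]=0$ would force $D=0$ almost surely along a stationary chain. That chain would move down with probability $\alpha$ at every step. With positive probability it would reach $(-\infty,0]$, where $D=-\alpha$, a contradiction.

\subsection{The expansion}

For $a\in(0,1)$ we have $p(a)=\min\{u\in[0,1]:L(u)=L(a)\}$, so $L$ is constant on $[p(a),a]$. Hence the first four derivatives of $L$ vanish on $(0,1)\setminus G$, where $G=\{a\in(0,1):p(a)=a\}$. As a Lipschitz substitute for $D$, define
\[
W(a)=\int_\alpha^a\one_G(u)\,du .
\]
By monotonicity of $p$, we have $G\cap(\alpha,a)\subset(\alpha,p(a)]$ for $a>\alpha$, and $G\cap(a,\alpha)\subset[p(a),\alpha)$ for $a<\alpha$. Thus $W$ lies between $0$ and $D$, and $W^2\le DW$. Taking $h=W$ and $h=W^3$ in \eqref{eq:identity}, and using $W(Z)^2\le W(A)^2+2\gamma$, we obtain
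\begin{equation}
\E[W(A)^2]\le\frac\gamma2,\qquad
\E[W(A)^4]\le\frac{3\gamma}2\,\E[W(Z)^2]\le4\gamma^2 .
\label{eq:W}
\end{equation}

\textbf{Case 1: $\alpha$ is interior to $G$.} On a neighbourhood of $\alpha$ we have $D=W=P-\alpha$, and outside it $|W|$ is bounded away from $0$. Therefore $D=O(|W|)$ and $P-\alpha=D+O(W^4)$. The first relation and \eqref{eq:W} give the bound in \eqref{eq:moments}, and $h=1$ still gives $\E[D(A)]=0$. So \eqref{eq:weights} holds.

Keep the function $h$ of Appendix~\ref{app:main}. Estimate \eqref{eq:taylor} was proved with $P-\alpha$ in the role of $D$. By the second relation and $W^4\le D^2$, it remains true for the present $D$. Finally, $L-L_0=Dh+O(W^4)$, and the last term has mean $O(\gamma^2)$ by \eqref{eq:W}. The last line of the proof of Theorem~\ref{thm:main} now gives \eqref{eq:expansion}.

\textbf{Case 2: $\alpha$ is not interior to $G$.} By continuity, the first four derivatives of $L$ vanish at $\alpha$. In particular $Q''(1-\alpha)=0$. Let $M$ bound $|L^{(4)}|$ on $(0,1)$. Suppose that $|L^{(k)}|\le M|W|^{4-k}$ on $(0,1)$ for some $1\le k\le4$. Since $L^{(k)}$ vanishes off $G$ and $|W|$ grows away from $\alpha$, integration gives
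\[
|L^{(k-1)}(a)-L^{(k-1)}(\alpha)|\le M|W(a)|^{5-k}.
\]
Applying this for $k=4,3,2,1$ yields $|L-L_0|\le MW^4$ on $(0,1)$. Both sides are continuous, and constant on each side of $(0,1)$, so the bound holds on $\mathbb R$. By \eqref{eq:W}, $\E_{\pi_\gamma}[L]=L_0+O(\gamma^2)$, which is \eqref{eq:expansion}. \qed

\end{document}
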